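# Optimal Rates for Exp-concave Stochastic Optimization under Targeted Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic optimization with exp-concave losses over a compact convex set in $d$ dimensions, when an adversary who knows the test example may edit $k$ of the $n$ training examples. For learners that output a point of the domain, and for $1\le k\le n/d$, we show that the minimax expected excess loss is of order $(dk/n)^{2/3}$. The upper bound requires no smoothness, Lipschitz or boundedness assumption. The lower bound holds for linear and logistic regression over a cube, and uses only deletions.

We also show that the fast rate $d/n$ is fragile. For SVMs with the squared hinge loss over a cube, every such learner that attains this rate falls to $\sqrt{d/n}$ when one example is deleted. If $d\gtrsim\log(n/d)$, it suffers constant excess loss when $O(\log(n/d))$ examples are replaced. Both statements are tight up to constants. The randomized version of our estimator is $\gamma$-differentially private and attains the optimal rate $d/(\gamma n)$ for $d/n\le\gamma\le1$, again for unbounded losses.

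## 1 Introduction

Exp-concavity is a curvature condition shared by least squares, logistic regression and the squared hinge loss on bounded domains, and by portfolio selection. It permits losses that are flat in all but one direction, and still gives an excess loss that decays as $1/n$. Koren and Levy [13] proved that, for smooth and bounded exp-concave losses, lightly regularized Empirical Risk Minimization (ERM) has expected excess loss $O(d/n)$. In its dependence on $n$, exp-concavity is thus as good as strong convexity.

The two rates hold for different reasons. For strongly convex Lipschitz losses, ERM is *uniformly* stable [6, 18]: replacing any $k$ training examples changes the loss at any test point by $O(k/n)$. For exp-concave losses, Koren and Levy obtain stability only *on average* over the discarded example, and they stress that their analysis needs this averaging. This leaves a basic question. Could a different algorithm attain the fast rate and also tolerate the worst small change to its sample? If not, what is the best possible guarantee?

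We study this question in the model of instance-targeted poisoning [8, 10]. The sample and the test example are drawn independently from an unknown distribution. An adversary sees both and edits $k$ training examples, and the learner then outputs a point of the domain. For $k=1$ with deletions only, this is leave-one-out analysis in which the discarded example is the worst one.

We show that for $1\le k\le n/d$ the optimal excess loss is of order
$$
(dk/n)^{2/3}.
$$
The exponent lies strictly between the exponent $1$ of strongly convex losses and the exponent $1/2$ that standard stability arguments give for bounded convex losses. In particular, one targeted deletion already rules out the rate $d/n$.

Learners that insist on the rate $d/n$ for clean data do much worse. One deletion returns them to the slow rate $\sqrt{d/n}$. For the squared hinge loss in dimension $d\gtrsim\log(n/d)$, an adversary with $O(\log(n/d))$ replacements forces constant excess loss. These lower bounds hold for standard smooth and bounded problems over a cube, to which the theorem of [13] applies.

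A single family of estimators matches all three lower bounds, for every exp-concave loss on a compact convex domain. This includes portfolio selection with returns that may vanish, and the estimation of mixture weights with unbounded density ratios. In these problems, one example can change the empirical risk by an unbounded amount. The same construction gives the optimal rate of differentially private learning for exp-concave losses.

Our estimator is built from a distribution over *pairs* of points, which are compared through a bounded function of their loss difference. Each example therefore has bounded influence. The main technical step (Lemma 8) shows that this distribution nevertheless controls the original, unbounded loss. We contract each of the two points toward a comparator, which gives two inequalities with awkward weights. When the inequalities are added, the weights can be replaced by constants. The resulting bound controls both the excess loss and its fluctuations, and the fluctuations determine how much the adversary can gain.

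### 1.1 Related Work

Hazan et al. [11] proved logarithmic regret bounds for exp-concave losses. Following Koren and Levy [13], Gonen and Shalev-Shwartz [9] removed smoothness for generalized linear losses. Mehta [16] and Puchkin and Zhivotovskiy [17] obtained high-probability bounds for bounded losses. These statistical results concern clean samples.

Learning under instance-targeted poisoning was formalized by Gao et al. [8]. For binary classes of VC dimension $d$, Hanneke et al. [10] showed that the optimal error in the realizable case is of order $dk/n$, and they also studied the cost of proper learning. Chornomaz et al. [7] obtained the agnostic rate $\widetilde\Theta(\sqrt{dk/n})$ for randomized learners. Our first lower bound, like theirs, is built on coins of unknown bias. The new exponent comes from using examples of two different scales. Differential privacy is a known defense against poisoning [14]. For bounded convex losses, the exponential mechanism [15, 4] combined with group privacy gives $O(\sqrt{dk/n})$. We know of no earlier work that determines the rate for exp-concave losses.

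The bounded comparison we use is the test statistic of $\rho$-estimation, due to Baraud and Birgé [2]. Posteriors built from such tests appear in [3], and versions that soften the maximum over competitors appear in [1, 12]. That literature studies estimation in bounded distances such as the Hellinger distance. Our estimator keeps the competitor as part of its output, which is what lets us bound an unbounded excess loss. The contraction argument goes back to the analysis of universal portfolios [5, 11]. For private learning with unbounded exp-concave losses, the closest result we know is that of Ye et al. [20], on discrete distributions under relative entropy.

## 2 Setup and Main Results

Let $\mathcal W\subseteq\mathbb R^d$ be compact and convex. By passing to its affine hull, we may assume that it has nonempty interior. A loss $f:\mathcal W\times\mathcal Z\to(-\infty,\infty]$ is *$\alpha$-exp-concave* if
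$$
g(w,z)=e^{-\alpha f(w,z)}
$$
is concave in $w$ for every $z$. The objective is $F(w)=\mathbb E[f(w,Z)]$.

We use the following regularity conventions. Each $f(\cdot,z)$ is lower semicontinuous, and is finite on the interior of $\mathcal W$. The variable $f(w_0,Z)$ is integrable for some interior point $w_0$. By concavity of $g$, the difference $f(w,z)-f(w_0,z)$ is then bounded below by a constant, so $F$ is well defined. The loss, the learners and the suprema below are assumed measurable.

A *learner* $A$ maps finite samples to points of $\mathcal W$. Let $\mathcal B_k(S)$ be the set of samples obtained from $S$ by at most $k$ insertions, deletions or replacements. For an i.i.d. sample $S$ of size $n$ and an independent test example $Z$, define
$$
\mathcal E_k(A)=\mathbb E\Big[\sup_{S'\in\mathcal B_k(S)}f(A(S'),Z)\Big]-\inf_{w\in\mathcal W}F(w). \tag{1}
$$
Thus $\mathcal E_0$ is the usual expected excess loss. We write $\mathcal E_k^-$ when only deletions are allowed, so that $\mathcal E_0\le\mathcal E_k^-\le\mathcal E_k$. For a randomized learner, the expectation over its coins is taken inside the supremum. Our lower bounds therefore hold even when the coins are hidden from the adversary.

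We now define the estimator. For interior points $w,w'$ and a sample $S$, let
$$
\psi_z(w,w')=\frac{\sqrt{g(w',z)}-\sqrt{g(w,z)}}{\sqrt{g(w',z)}+\sqrt{g(w,z)}}\in[-1,1],
\qquad
\Phi_S(w,w')=\sum_{z\in S}\psi_z(w,w').
$$
Given $\lambda>0$, put $M_S(w)=\int_{\mathcal W}e^{\lambda\Phi_S(w,w')}\,dw'$ and $C_S=\int_{\mathcal W}M_S(w)^{-1}\,dw$. Consider the probability density
$$
p_S(w,w')=\frac{1}{C_S\,M_S(w)}\cdot\frac{e^{\lambda\Phi_S(w,w')}}{M_S(w)}. \tag{2}
$$
The first factor is the marginal density of $w$, and favors points that are hard to beat. The second is the conditional density of $w'$, and favors points that beat $w$. Our estimator is the expected midpoint,
$$
\widehat w(S)=\mathbb E_{p_S}\Big[\frac{w+w'}2\Big]. \tag{3}
$$

**Theorem 1.** *Let $f$ be $\alpha$-exp-concave over a compact convex set $\mathcal W\subseteq\mathbb R^d$. Let $\epsilon\ge128d/n$ and $\lambda=16d/(\epsilon n)$. Then, for every distribution, $\mathcal E_0(\widehat w)\le\epsilon/\alpha$, and for all $k\ge1$,*
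$$
\mathcal E_k(\widehat w)\le\frac1\alpha\Big[\epsilon+\Big(e^{192dk/(\epsilon n)}-1\Big)\big(\epsilon+\sqrt\epsilon\big)\Big].
$$

For $128dk/n\le\epsilon\le1$, the bracket is $O\big(\epsilon+dk/(n\sqrt\epsilon)\big)$. The second term grows as the clean excess loss shrinks. The next theorem shows that this trade-off is unavoidable.

Call $f(w;x,y)=\varphi(y\,w\cdot x)$, with $y\in\{\pm1\}$, a *regular margin loss* if the restriction of $\varphi$ to $[-1,1]$ is twice continuously differentiable, with $\varphi''>0$ and $\varphi'(0)<0$. Examples are the squared, squared hinge and logistic losses. Another is $\varphi(u)=-\log(1+u/2)$, the negative log-return of a portfolio with limits on long and short positions. On the region $|w\cdot x|\le1$, each regular margin loss is exp-concave with a parameter depending only on $\varphi$.

**Theorem 2.** *Consider a regular margin loss with $\mathcal W=[-1,1]^d$ and $\|x\|_1\le1$. There is a constant $c\in(0,1]$, depending only on $\varphi$, such that the following holds for $1\le k\le n/d$ and $0<\epsilon\le c$. If a possibly randomized learner has $\mathcal E_0(A)\le\epsilon$ for every distribution, then for some distribution*
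$$
\mathcal E_k^-(A)\ge c\,\min\Big\{\frac{dk}{n\sqrt\epsilon},\ \sqrt{\frac{dk}n}\Big\}.
$$

Taking $k=1$ and $\epsilon=O(d/n)$ shows that every learner with the fast rate, including the regularized ERM of [13], has $\mathcal E_1^-=\Omega(\sqrt{d/n})$ for some distribution. Theorem 1 with $\epsilon=128d/n$ matches this. Optimizing over $\epsilon$ gives the minimax rate.

**Corollary 3.** *Let $1\le k\le n/d$. For every $\alpha$-exp-concave loss over a compact convex set in $\mathbb R^d$ and every distribution, the estimator of Theorem 1 with $\epsilon=192(dk/n)^{2/3}$ satisfies*
$$
\mathcal E_k(\widehat w)=O\Big(\frac1\alpha\Big(\frac{dk}n\Big)^{2/3}\Big),
$$
*with an absolute constant. In the setting of Theorem 2, every learner has $\mathcal E_k^-=\Omega\big((dk/n)^{2/3}\big)$ for some distribution.*

Rescaling $\varphi$ shows that the factor $1/\alpha$ is also optimal.

The bound of Theorem 1 grows exponentially once $k$ exceeds $\epsilon n/d$. For $\epsilon\le1$, it is still $O(\epsilon^{1/4}/\alpha)$ as long as $k\le\frac{\epsilon n}{768d}\log\frac1\epsilon$. In dimension at least of order $\log(1/\epsilon)$, no learner of the same clean accuracy can extend this range by more than a constant factor.

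**Theorem 4.** *Consider the squared hinge loss $f(w;x,y)=\frac12(1-y\,w\cdot x)_+^2$ with $\mathcal W=[-1,1]^d$ and $\|x\|_1\le3$. Let $0<\epsilon\le1/72$ and $t=\lceil8\log(1/\epsilon)\rceil$, and suppose that $d>t$ and $k\ge576\,\epsilon nt/d$. If a possibly randomized learner has $\mathcal E_0(A)\le\epsilon$ for every distribution, then $\mathcal E_k(A)\ge1/150$ for some distribution. The adversary uses only replacements.*

For $\epsilon=\Theta(d/n)$, the number of replaced examples is $O(\log(n/d))$.

### 2.1 Results for the Squared Loss

Koren and Levy also consider least squares over the Euclidean ball, where the optimal clean rate is $\min\{d/n,1/\sqrt n\}$ [13, 19]. Under poisoning, the exponent $2/3$ persists in this setting, with a milder dependence on $d$. Regularized ERM remains optimal once its regularization is increased.

**Theorem 5.** *Let $f(w;x,y)=\frac12(w\cdot x-y)^2$, let $\mathcal W$ be the Euclidean unit ball, and suppose that $\|x\|_2\le1$ and $|y|\le1$. For $1\le k\le n$, put*
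$$
\epsilon=\min\Big\{d^{1/3}\Big(\frac kn\Big)^{2/3},\ \sqrt{\frac kn}\Big\}.
$$
*The learner that minimizes $\sum_{z\in S}f(w,z)+\frac{\epsilon n}2\|w\|_2^2$ over $\mathcal W$ has $\mathcal E_k\le13\epsilon$ for every distribution. Every learner has $\mathcal E_k^-=\Omega(\epsilon)$ for some distribution.*

### 2.2 Results for Private Learning

A randomized learner is *$\gamma$-differentially private* if replacing one example changes the probability of every output event by a factor of at most $e^\gamma$.

**Theorem 6.** *Let $0<\gamma\le1$, and let $f$ be $\alpha$-exp-concave over a compact convex set in $\mathbb R^d$. The learner that draws $(w,w')\sim p_S$ with $\lambda=\gamma/8$ and outputs $(w+w')/2$ is $\gamma$-differentially private. For every distribution it satisfies*
$$
\mathcal E_0\le\frac{128\,d}{\alpha\gamma n}.
$$
*For a regular margin loss with $\mathcal W=[-1,1]^d$ and $\|x\|_1\le1$, every $\gamma$-differentially private learner has $\mathcal E_0=\Omega(\min\{1,d/(\gamma n)\})$ for some distribution.*

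Thus arbitrary exp-concave losses have the same worst-case private rate as bounded smooth ones.

## 3 Proof of Theorem 1

We first reduce the theorem to a statement about a fixed sample. Let $S=(z_1,\dots,z_N)$, and write $f_i=f(\cdot,z_i)$, $g_i=g(\cdot,z_i)$ and $\psi_i=\psi_{z_i}$. Let $S_{-i}$ be $S$ with $z_i$ removed. Let $\operatorname{dist}(S,S')$ be the size of the symmetric difference of $S$ and $S'$ as multisets. Finally, let $w^\star$ minimize $\sum_if_i$ over $\mathcal W$. This minimizer exists by lower semicontinuity, and $g_i(w^\star)>0$ for all $i$.

For any sample $S'$, define
$$
\ell_i(S')=\mathbb E_{p_{S'}}\Big[f_i\Big(\frac{w+w'}2\Big)\Big]-f_i(w^\star).
$$
Since $f_i$ is convex, $f_i(\widehat w(S'))-f_i(w^\star)\le\ell_i(S')$.

**Theorem 7** (average and worst-case stability). *Let $0<\lambda\le1/8$ and $\delta=4d/(\lambda N)$. For every sample $S$ of size $N$,*
$$
\frac\alpha N\sum_{i=1}^N\ell_i(S_{-i})\le4\delta, \tag{4}
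$$
*and for every $m\ge0$,*
$$
\frac\alpha N\sum_{i=1}^N\ \sup_{S':\,\operatorname{dist}(S,S')\le m}\ell_i(S')\le\delta+\big(e^{4\lambda m}-1\big)\big(\delta+\sqrt\delta\big). \tag{5}
$$

In Eq. (5), the perturbed sample may be different for each $i$. We deduce Theorem 1 before proving this result.

*Proof of Theorem 1.* Let $S$ be an i.i.d. sample of size $N=n+1$. Each pair $(S_{-i},z_i)$ is distributed as a training sample and an independent test example. Also, $\sum_if_i(w^\star)\le\sum_if_i(u)$ for every fixed $u\in\mathcal W$. Taking expectations and then the infimum over $u$ shows that, for any learner $A$,
$$
\frac1N\sum_{i=1}^N\sup_{S'\in\mathcal B_k(S_{-i})}\big(f_i(A(S'))-f_i(w^\star)\big)\le\Delta\ \text{ for all }S
\quad\Longrightarrow\quad \mathcal E_k(A)\le\Delta. \tag{6}
$$
Our choice of $\lambda$ gives $\lambda\le1/8$ and $\delta\le\epsilon/4$. The case $k=0$ follows from Eq. (4). For $k\ge1$, every $S'\in\mathcal B_k(S_{-i})$ has $\operatorname{dist}(S,S')\le2k+1\le3k$. Apply Eq. (5) with $m=3k$, for which $4\lambda m=192dk/(\epsilon n)$. $\square$

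### 3.1 A Comparison Inequality for Pairs

For the rest of Section 3, the sample $S$ is fixed and $\mathbb E$ denotes expectation over $(w,w')\sim p_S$. We omit the subscript $S$ from $\Phi$, $M$ and $C$. Almost surely $w$ and $w'$ are interior points, where every $g_i$ is positive.

**Lemma 8.** *For every $\lambda>0$ and $u\in\mathcal W$,*
$$
\mathbb E\sum_{i=1}^N\frac{g_i(u)}{\sqrt{g_i(w)\,g_i(w')}}\le N+\frac{4d}\lambda .
$$

*Proof.* For $s,s'>0$, let $\chi(s,s')=(\sqrt{s'}-\sqrt s)/(\sqrt{s'}+\sqrt s)$. Then
$$
\frac{\partial\chi}{\partial\log s'}=-\frac{\partial\chi}{\partial\log s}=\omega(s,s'):=\frac{\sqrt{ss'}}{(\sqrt s+\sqrt{s'})^2}\in\Big(0,\frac14\Big]. \tag{7}
$$
Write $s_i=g_i(w)$, $s_i'=g_i(w')$ and $\omega_i=\omega(s_i,s_i')$. For $0<t\le1/2$, let $T_tw=(1-t)w+tu$, and define
$$
X_t=\sum_i\Big[\chi(s_i,s_i')-\chi\big((1-t)s_i+tg_i(u),\,s_i'\big)\Big],
$$
$$
X_t'=\sum_i\Big[\chi\big(s_i,\,(1-t)s_i'+tg_i(u)\big)-\chi(s_i,s_i')\Big].
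$$
Concavity of the $g_i$ and monotonicity of $\chi$ give
$$
\Phi(T_tw,w')\le\Phi(w,w')-X_t,\qquad\Phi(w,T_tw')\ge\Phi(w,w')+X_t'. \tag{8}
$$
By Eq. (7) and $g_i(u)\ge0$, both $X_t$ and $X'_t$ are at least $\frac N4\log(1-t)$. As $t\downarrow0$, we have the pointwise limits
$$
\frac{X_t}t\to X:=\sum_i\omega_i\Big(\frac{g_i(u)}{s_i}-1\Big),\qquad
\frac{X'_t}t\to X':=\sum_i\omega_i\Big(\frac{g_i(u)}{s'_i}-1\Big).
$$

The map $T_t$ sends $\mathcal W$ into itself and has Jacobian $(1-t)^d$. Hence
$$
\int_{\mathcal W}e^{\lambda\Phi(w,T_tw')}\,dw'\le(1-t)^{-d}M(w).
$$
Together with Eq. (8), this gives
$$
\mathbb E\big[e^{\lambda X_t'}-1\big]\le(1-t)^{-d}-1. \tag{9}
$$
The same change of variables in $w$ gives
$$
\mathbb E\Big[\frac{M(w)}{M(T_tw)}\Big]=\frac1C\int_{\mathcal W}\frac{dw}{M(T_tw)}\le(1-t)^{-d}.
$$
By Eq. (8), $M(T_tw)/M(w)\le\mathbb E[e^{-\lambda X_t}\mid w]$. Using $1/y\ge2-y$ for $y>0$, we obtain
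$$
\mathbb E\big[1-e^{-\lambda X_t}\big]\le(1-t)^{-d}-1. \tag{10}
$$
Divide Eqs. (9) and (10) by $t$. The lower bound on $X_t$ and $X_t'$ shows that the resulting integrands are bounded below by a constant, uniformly in $t$. Fatou's lemma therefore gives $\lambda\,\mathbb EX'\le d$ and $\lambda\,\mathbb EX\le d$.

We now add these two inequalities. Since $s+s'\ge\frac12(\sqrt s+\sqrt{s'})^2$ and $\omega_i\le\frac14$,
$$
X+X'=\sum_i\Bigg[\frac{g_i(u)}{\sqrt{s_is_i'}}\cdot\frac{s_i+s_i'}{(\sqrt{s_i}+\sqrt{s_i'})^2}-2\omega_i\Bigg]
\ge\frac12\sum_i\Bigg[\frac{g_i(u)}{\sqrt{s_is_i'}}-1\Bigg].
$$
Taking expectations proves the lemma. $\square$

### 3.2 Stability Analysis

We apply Lemma 8 with $u=w^\star$. Define the following functions of $(w,w')$:
$$
a_i=\sqrt{\frac{g_i(w)}{g_i(w^\star)}},\qquad b_i=\sqrt{\frac{g_i(w')}{g_i(w^\star)}},
$$
$$
Y_i=\frac1{a_ib_i}-1,\qquad Q_i=\frac{(1-a_ib_i)^2}{a_ib_i}+\frac{(a_i-b_i)^2}2.
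$$
Concavity gives $g_i\big(\frac{w+w'}2\big)\ge\sqrt{g_i(w)g_i(w')}$. Hence, for every sample $S'$,
$$
\alpha\,\ell_i(S')\le\mathbb E_{p_{S'}}[\log(1+Y_i)]\le\mathbb E_{p_{S'}}[Y_i]. \tag{11}
$$
The quantities $\mathbb EQ_i$ play the role of the squared local norms in [13]. Individual ones may be large, but their sum is controlled by the dimension.

**Lemma 9.** *We have $\sum_i\mathbb EQ_i\le\sum_i\mathbb EY_i\le N\delta$. Moreover, pointwise,*
$$
|Y_i|\le Q_i+\sqrt{Q_i}\qquad\text{and}\qquad\psi_i^2\le2Q_i .
$$

*Proof.* Fix $v\in\mathcal W$. Concavity of the $g_i$ and optimality of $w^\star$ give
$$
\sum_i\log\Big(1-t+t\,\frac{g_i(v)}{g_i(w^\star)}\Big)\le0\qquad(0\le t<1).
$$
Differentiating at $t=0$ yields $\sum_ig_i(v)/g_i(w^\star)\le N$. Thus $\sum_ia_i^2\le N$ and $\sum_ib_i^2\le N$. Since $Q_i=Y_i+\frac12(a_i^2+b_i^2)-1$, we obtain $\sum_iQ_i\le\sum_iY_i$. Lemma 8 bounds the expectation of the last sum by $4d/\lambda=N\delta$.

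Next, $Y_i^2\le Q_i/(a_ib_i)\le Q_i(1+|Y_i|)$, which implies $|Y_i|\le Q_i+\sqrt{Q_i}$.

Finally, $\psi_i=(b_i-a_i)/(a_i+b_i)$. If $a_ib_i\ge\frac12$, then $(a_i+b_i)^2\ge2$ and $\psi_i^2\le Q_i$. Otherwise $Q_i\ge\frac12$, and $\psi_i^2\le1\le2Q_i$. $\square$

We next bound the effect of an edit on the density.

**Lemma 10.** *For every sample $S'$, we have $|\log(p_{S'}/p_S)|\le4\lambda\operatorname{dist}(S,S')$. If $\lambda\le1/8$, then $R_i=p_{S_{-i}}/p_S$ satisfies $|R_i-1|\le1$ and $\mathbb E(R_i-1)^2\le\mathbb E\psi_i^2$.*

*Proof.* Let $m_i(w)=M_{S_{-i}}(w)/M(w)=\mathbb E[e^{-\lambda\psi_i}\mid w]$. Then $C_{S_{-i}}/C=\mathbb E[1/m_i]$, so
$$
\log R_i=-\lambda\psi_i-2\log m_i-\log\mathbb E[1/m_i]. \tag{12}
$$
Since $|\psi_i|\le1$, we have $|\log m_i|\le\lambda$ and $|\log R_i|\le4\lambda$. This holds for the removal of an example from any sample, so iterating proves the first claim. For $\lambda\le1/8$, it also gives $|R_i-1|\le e^{1/2}-1\le1$.

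Any random variable $U$ with $|U|\le\lambda$ satisfies
$$
-\mathbb E|U|\le\log\mathbb Ee^U\le\mathbb E[e^U-1]\le e^\lambda\,\mathbb E|U|.
$$
Applying this first conditionally on $w$, and then unconditionally, gives
$$
|\log m_i|\le\lambda e^\lambda\,\mathbb E\big[|\psi_i|\,\big|\,w\big],\qquad
\big|\log\mathbb E[1/m_i]\big|\le\lambda e^{2\lambda}\,\mathbb E|\psi_i|.
$$
By Eq. (12), $\|\log R_i\|\le\lambda(1+e^\lambda)^2\|\psi_i\|$, where the norms are in $L^2(p_S)$. The last claim follows because $|R_i-1|\le e^{4\lambda}|\log R_i|$ and $\lambda e^{4\lambda}(1+e^\lambda)^2\le1$ for $\lambda\le1/8$. $\square$

*Proof of Theorem 7.* By Eq. (11), Lemmas 9 and 10, and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\alpha\,\ell_i(S_{-i})
&\le\mathbb EY_i+\mathbb E\Big[|R_i-1|\big(Q_i+\sqrt{Q_i}\big)\Big]\\
&\le\mathbb EY_i+\mathbb EQ_i+\sqrt{\mathbb E\psi_i^2\cdot\mathbb EQ_i}
\ \le\ \mathbb EY_i+3\,\mathbb EQ_i .
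\end{aligned}
$$
Averaging over $i$ and using Lemma 9 gives Eq. (4).

If $\operatorname{dist}(S,S')\le m$, then $|p_{S'}/p_S-1|\le e^{4\lambda m}-1$. Consequently,
$$
\alpha\,\ell_i(S')\le\mathbb EY_i+\big(e^{4\lambda m}-1\big)\Big(\mathbb EQ_i+\sqrt{\mathbb EQ_i}\Big).
$$
The right-hand side does not depend on $S'$. Averaging over $i$, and using Lemma 9 and the concavity of the square root, gives Eq. (5). $\square$

## 4 Proofs of the Lower Bounds

By convexity, replacing a randomized learner by its mean output does not increase $\mathcal E_0$, $\mathcal E_k^-$ or $\mathcal E_k$. We therefore assume in this section that $A$ is deterministic.

### 4.1 The Trade-off between Accuracy and Stability

We prove a version of Theorem 2 that also applies to the Euclidean ball.

**Proposition 11.** *For each regular margin loss there are constants $\rho_0,c_*\in(0,1]$ with the following property. Let $0<\rho\le\rho_0$, $1\le d_0\le d$, $k\ge1$ and $0<\epsilon\le c_*\rho^2$, and suppose that*
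$$
[-\rho,\rho]^{d_0}\times\{0\}^{d-d_0}\subseteq\mathcal W\subseteq[-1,1]^d .
$$
*If $\mathcal E_0(A)\le\epsilon$ for every distribution with $\|x\|_1\le1$, then for one such distribution*
$$
\mathcal E_k^-(A)\ge c_*\min\Big\{\sqrt\epsilon,\ \frac{d_0k\rho}{n\sqrt\epsilon}\Big\}.
$$

The construction uses two kinds of examples. Rare examples of large norm force an accurate learner to respond to individual labels. Frequent examples of small norm contribute only at second order to the clean risk, because their labels are symmetric. An adversary who knows the test label can make them contribute at first order.

Let $c_0=-\varphi'(0)$, let $c_1$ and $c_2$ be the minimum and maximum of $\varphi''$ on $[-1,1]$, and let $r=c_1/c_2$. Set
$$
\rho_0=\min\Big\{1,\frac{c_0}{2c_1}\Big\},\qquad a_0=\min\Big\{1,\frac{c_0}{2c_2}\Big\},\qquad
q=\frac{96\,\epsilon}{c_0r^2\rho},\qquad\kappa=\frac{c_0q}{c_1\rho}.
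$$
Then $\kappa\ge2q$. If $c_*$ is small enough, then $\kappa\le a_0^2$, and in particular $q\le\frac12$. Define $a>0$ by $q+(1-q)a^2=\kappa$, so that $\kappa/2\le a^2\le\kappa$.

For $\theta\in[-1,1]^{d_0}$, the distribution $P_\theta$ draws $j$ uniformly from $\{1,\dots,d_0\}$ and outputs

- with probability $q$, a *strong* example, with $x=e_j$ and $\mathbb Ey=\theta_j$;
- with probability $1-q$, a *weak* example, with $x=ae_j$ and $\mathbb Ey=0$.

We draw $\theta$ uniformly, and all expectations below include this draw. Let $N_j$ be the number of strong training examples with index $j$, and let $G_j$ be the event $N_j\le2qn/d_0$. This event is independent of $\theta$, and has probability at least $\frac12$ by Markov's inequality.

Generate the labels of these $N_j$ examples from independent uniform variables on $[-1,1]$, a label being positive when its variable is below $\theta_j$. Let $\mathcal F_j$ be the $\sigma$-field generated by the indices and types of all training examples, all other labels, the other coordinates of $\theta$, and the relative order of these $N_j$ variables.

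Given $\mathcal F_j$, the sample is a function $S_K$ of the number $K$ of positive labels among the $N_j$ examples. The samples $S_K$ and $S_{K'}$ differ in $|K-K'|$ positions. Since $K+1$ is the rank of $\theta_j$ among $N_j+1$ independent uniform variables, $K$ is conditionally uniform on $\{0,\dots,N_j\}$, and
$$
\mathbb E[\theta_j\mid\mathcal F_j,K]=\frac{2K-N_j}{N_j+2}. \tag{13}
$$
Write $A_j$ for the $j$th coordinate of $A$, and define
$$
h_j(K)=A_j(S_K),\qquad V_j=\frac1{N_j+1}\sum_{K=0}^{N_j}\big|h_j(K)-h_j(N_j-K)\big|.
$$
The next lemma says that an accurate learner must move as $K$ varies.

**Lemma 12.** *If $\mathcal E_0(A)\le\epsilon$ under every $P_\theta$, then $\frac1{d_0}\sum_{j\le d_0}\mathbb E[\mathbf 1_{G_j}V_j]\ge r\rho/6$.*

*Proof.* Under $P_\theta$, the objective has the form $F(w)=\frac1{d_0}\sum_jF_j(w_j)$. Here $F_j'(0)=-c_0q\theta_j$, and $c_1\kappa\le F_j''\le c_2\kappa$ on $[-1,1]$. Hence $F_j'$ vanishes at a point $u_j$ with $|u_j|\le\rho$ and $\theta_ju_j\ge r\rho\theta_j^2$. The vector $u$, padded with zeros, belongs to $\mathcal W$ and minimizes $F$. Strong convexity gives
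$$
\frac1{d_0}\sum_j\mathbb E\big(A_j(S)-u_j\big)^2\le\frac{2\epsilon}{c_1\kappa}=\frac{r^2\rho^2}{48}.
$$
Since $\mathbb E\theta_j^2=\frac13$, the Cauchy–Schwarz inequality yields
$$
\frac1{d_0}\sum_j\mathbb E\big[\mathbf 1_{G_j}\theta_jA_j(S)\big]\ge\frac{r\rho}6-\frac1{\sqrt3}\cdot\frac{r\rho}{\sqrt{48}}=\frac{r\rho}{12}.
$$
The right-hand side of Eq. (13) is at most $1$ in absolute value, and changes sign under $K\mapsto N_j-K$. Therefore $\mathbb E[\theta_jA_j(S)\mid\mathcal F_j]\le V_j/2$. Since $G_j\in\mathcal F_j$, the lemma follows. $\square$

*Proof of Proposition 11.* Let $D_j(S)$ be the maximum of $|A_j(S')-A_j(S)|$ over samples $S'$ obtained by deleting at most $k$ examples from $S$.

Condition on $\mathcal F_j$. If $|K-K'|\le k$, deleting the positions at which $S_K$ and $S_{K'}$ differ produces the same sample from both. Thus
$$
|h_j(K)-h_j(K')|\le D_j(S_K)+D_j(S_{K'}).
$$
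For general $K$ and $K'$, pass through the integers strictly between them that belong to a fixed residue class modulo $k$. Each step has length at most $k$. Averaging over the $k$ residue classes gives
$$
|h_j(K)-h_j(K')|\le D_j(S_K)+D_j(S_{K'})+\frac2k\sum_{L=0}^{N_j}D_j(S_L).
$$
Taking $K'=N_j-K$ and averaging over $K$, we obtain $V_j\le2(2+N_j/k)\,\mathbb E[D_j(S)\mid\mathcal F_j]$. Lemma 12 now implies
$$
\frac1{d_0}\sum_j\mathbb ED_j(S)\ge\frac{r\rho}{24\big(1+qn/(d_0k)\big)}\ge\frac{r\rho}{48}\min\Big\{1,\frac{d_0k}{qn}\Big\}. \tag{14}
$$

It remains to convert this movement into loss. Since $a\le a_0$, we have $\varphi'\le-c_0/2$ on $[-a,a]$. Suppose that the test example is weak and has index $j$. For one of its two equally likely labels, the deletion attaining $D_j(S)$ raises the loss by at least $c_0aD_j(S)/2$. In all other cases, let the adversary do nothing. Since $\mathcal E_0\ge0$ and $q\le\frac12$,
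$$
\mathbb E_\theta\big[\mathcal E_k^-(A)\big]\ge\frac{c_0a}8\cdot\frac1{d_0}\sum_j\mathbb ED_j(S).
$$
Up to factors depending only on $\varphi$, we have $a\asymp\sqrt\epsilon/\rho$ and $q\asymp\epsilon/\rho$. Substituting Eq. (14) proves the claim for some $\theta$. $\square$

*Proof of Theorem 2.* Put $\tau=dk/n\le1$ and $c'=c_*\rho_0^2$, and let $\epsilon\le c'$. Apply Proposition 11 with $d_0=d$, $\rho=\rho_0$ and accuracy $\max\{\epsilon,c'\tau\}$. The resulting bound is at least
$$
c_*\min\Big\{\sqrt{c'\tau},\ \frac{\rho_0\tau}{\sqrt\epsilon},\ \rho_0\sqrt{\tau/c'}\Big\}.
$$
This proves the theorem for a sufficiently small $c\le c'$. $\square$

*Proof of Corollary 3.* Again let $\tau=dk/n$. With $\epsilon=192\tau^{2/3}$, the exponent in Theorem 1 equals $\tau^{1/3}\le1$. Hence
$$
\alpha\,\mathcal E_k(\widehat w)\le\epsilon+2\tau^{1/3}(\epsilon+\sqrt\epsilon)=O(\tau^{2/3}).
$$
For the lower bound, take $\epsilon=c\tau^{2/3}$. Either $\mathcal E_k^-\ge\mathcal E_0>\epsilon$ for some distribution, or Theorem 2 gives $\mathcal E_k^-\ge c\tau^{2/3}$ for some distribution. $\square$

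### 4.2 The Breakdown Point

*Proof of Theorem 4.* Let $J=\lfloor(d-1)/t\rfloor$, so that $J\ge1$ and $J\ge d/(2t)$. Among the coordinates of $w$, choose a bias coordinate $w_0$ and $J$ further disjoint blocks $w^{(1)},\dots,w^{(J)}$ of length $t$. Draw independent uniform vectors $\theta_1,\dots,\theta_J\in\{\pm1\}^t$, and put $q=36\epsilon\le\frac12$.

Given $\theta$, an example has $y=1$ and is generated by drawing a uniform block $j$. It is then

- with probability $q$, a *signal*, whose loss is $\frac12\big(1-\theta_j\cdot w^{(j)}/t\big)_+^2$;
- with probability $1-q$, a *probe*, whose loss is $\frac12\big(1-\frac32w_0+s\cdot w^{(j)}/t\big)_+^2$ for a fresh uniform $s\in\{\pm1\}^t$.

The corresponding feature vectors have $\ell_1$ norms $1$ and $5/2$.

The point with $w_0=1$ and $w^{(j)}=\theta_j$ for all $j$ has zero loss on signals. Its loss on a probe is at most $\frac18$, and is nonzero only if $s\cdot\theta_j>t/2$. By Hoeffding's inequality, this has probability at most $e^{-t/8}\le\epsilon$. Hence $\min F\le\epsilon/8$ and $\mathbb EF(A(S))\le9\epsilon/8$.

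Let $j$ be an independent uniform block, and put $\Gamma=\theta_j\cdot A(S)^{(j)}/t\le1$. The contribution of the signals to the risk shows that $\frac q2\,\mathbb E(1-\Gamma)^2\le9\epsilon/8$. Thus $\mathbb E(1-\Gamma)^2\le\frac1{16}$, and $\mathbb E\Gamma\ge\frac34$.

Now suppose that the test example is the probe $(j,s)$. Form $S'$ by replacing $\theta_j$ with $s$ in every training signal of block $j$. The training probes do not depend on $\theta$, so $(j,s,S')$ has the same law as $(j,\theta_j,S)$. Therefore $\Gamma'=s\cdot A(S')^{(j)}/t$ satisfies $\mathbb E\Gamma'\ge\frac34$.

The expected number of replacements is at most $qn/J\le72\,\epsilon nt/d\le k/8$. So the event $G$ that at most $k$ are needed has probability at least $\frac78$, and
$$
\mathbb E\Big[\mathbf 1_G\big(\Gamma'-\tfrac12\big)_+\Big]\ge\frac14-\frac12\cdot\frac18=\frac3{16}.
$$
Because $w_0\le1$, the loss of $A(S')$ on the probe is at least $\frac12(\Gamma'-\frac12)_+^2$. All losses are nonnegative, so Jensen's inequality gives
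$$
\mathbb E_\theta\big[\mathcal E_k(A)\big]\ge\frac{1-q}2\Big(\frac3{16}\Big)^2-\frac\epsilon8\ge\frac9{1024}-\frac1{576}>\frac1{150}.\qquad\square
$$

## 5 Proofs of Theorems 5 and 6

*Proof of Theorem 5.* The upper bound adapts the local-norm argument of [13]. Fix a sample $S$ of size $N=n+1$, and put $\mu=\epsilon n$. Let $L_S$ be the regularized objective, whose Hessian is $H=\mu I+\sum_ix_ix_i^{\mathsf T}$. Write $\|v\|_H^2=v^{\mathsf T}Hv$.

Let $\operatorname{dist}(S,S')\le3k$, and let $v$ and $v'$ minimize $L_S$ and $L_{S'}$ over $\mathcal W$. Each loss has gradient norm at most $2$ on $\mathcal W$. The two first-order optimality conditions give
$$
\|v'-v\|_H^2\le\big(\nabla L_S(v')-\nabla L_{S'}(v')\big)\cdot(v'-v)\le6k\|v'-v\|_2\le\frac{6k}{\sqrt\mu}\|v'-v\|_H .
$$
It follows that
$$
f_i(v')-f_i(v)\le2\,|x_i\cdot(v'-v)|\le\frac{12k}{\sqrt\mu}\|x_i\|_{H^{-1}}.
$$
We also have $\sum_i\|x_i\|_{H^{-1}}^2\le\min\{d,N/\mu\}$ and $\sum_if_i(v)\le\sum_if_i(w^\star)+\mu/2$. By the Cauchy–Schwarz inequality and Eq. (6),
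$$
\mathcal E_k\le\frac\epsilon2+\frac{12k}n\min\Big\{\sqrt{\frac d\epsilon},\ \frac1\epsilon\Big\}\le13\epsilon .
$$

For the lower bound, note that with labels $\pm1$ the squared loss is a regular margin loss. Put $\eta=k/n$, and set
$$
d_0=\min\{d,\lfloor\eta^{-1/2}\rfloor\},\qquad\rho=\rho_0/\sqrt{d_0},\qquad\epsilon'=c_*\rho_0^2\,d_0^{1/3}\eta^{2/3}.
$$
The unit ball satisfies the inclusions of Proposition 11. Moreover, $\epsilon'\le c_*\rho^2$ because $d_0\le\eta^{-1/2}$. Either $\mathcal E_0>\epsilon'$ for some distribution, or the proposition applies with accuracy $\epsilon'$. In both cases, some distribution has $\mathcal E_k^-=\Omega(d_0^{1/3}\eta^{2/3})$. This is $\Omega(\epsilon)$, since $d_0\ge\frac12\min\{d,\eta^{-1/2}\}$. $\square$

*Proof of Theorem 6.* Samples that differ by one replacement are at distance at most $2$. By Lemma 10, their densities differ by a factor of at most $e^{8\lambda}=e^\gamma$, which proves privacy. The quantity $\ell_i(S_{-i})$ in Eq. (4) is the expected loss of the random midpoint relative to $w^\star$. The exchangeability argument behind Eq. (6) therefore gives
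$$
\mathcal E_0\le\frac{16d}{\alpha\lambda(n+1)}\le\frac{128d}{\alpha\gamma n}.
$$

For the lower bound, suppose that a private learner has $\mathcal E_0\le\epsilon$ for every distribution, where $0<\epsilon\le c_*\rho_0^2$. Apply Lemma 12 to its mean output, with $d_0=d$ and $\rho=\rho_0$. The output laws on neighboring samples are within total variation distance $\gamma$, so $|h_j(K+1)-h_j(K)|\le2\gamma$. On $G_j$, we therefore have $V_j\le2\gamma N_j\le4\gamma qn/d$. The lemma gives $4\gamma qn/d\ge r\rho_0/6$. Since $q$ is a constant multiple of $\epsilon$, we conclude that $\epsilon=\Omega(d/(\gamma n))$. $\square$

## 6 Conclusions and Open Problems

We have shown that the minimax rate of exp-concave stochastic optimization under $1\le k\le n/d$ targeted edits is $(dk/n)^{2/3}$. The distinction between average and worst-case stability, observed by Koren and Levy for ERM, thus applies to every learner that outputs a point of the domain. At the same time, unboundedness and nonsmoothness of the loss cost only a constant factor in the worst-case rate, both under poisoning and under differential privacy.

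Our description of the trade-off has one gap. Normalize $\alpha$ to a constant, and let $\epsilon$ be the clean excess loss. Our bounds match when $k$ is at most of order $\epsilon n/d$. For $d\gtrsim\log(1/\epsilon)$, they also locate the breakdown point at order $(\epsilon n/d)\log(1/\epsilon)$. Between these two budgets, the exact dependence on $k$ remains open.

Our guarantees hold in expectation, and we make no claim about the running time of the estimator in Eq. (3). Both the marginal and the conditional density in Eq. (2) are log-concave, so an efficient implementation with the same guarantees is a natural next step. Finally, our lower bounds do not cover improper prediction, in which a regression or classification rule may depend nonlinearly on the test features.
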